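\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}
\newcommand{\ALGO}{\textsc{BalancedPlacement}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Workflows on Machines from the Cloud and the\\ Nearly Log-Squared Price of Losing Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online scheduling of workflows, that is, of jobs made of up to $n$ precedence-constrained tasks, on rented machines.
There are two machine types with price ratio $c$ and setup times of at most $s$.
A job is fully known on release, and its time window exceeds its critical path by at least $(1+\eps)s$, where $0<\eps\le1$.
All deadlines have to be met at minimum rental cost.
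M\"acker et al.\ introduced this model for $n=1$.

Waiting for a setup uses up slack, so we first determine what lost slack costs on identical machines.
If $m$ machines suffice to finish a workflow within $\Delta$ of its critical path length, then $O(m\Lambda)$ machines suffice to finish it within $\eps\Delta$, where $\Lambda=\eps^{-1}\log^2(4n/\eps)(\log\log(4n/\eps))^2$.
For $\eps\le1/2$ and $n\ge\mathrm{poly}(1/\eps)$, this is optimal up to a factor of $O((\log\log n)^3)$.
We then give a deterministic, exponential-time online algorithm that is $O(c/\eps+\Lambda)$-competitive under a load assumption: roughly, no single job needs many more machines than the optimum pays for on average.
Under the same assumption, every randomized algorithm has competitiveness $\Omega(c/\eps+\log^2n/(\eps\log\log n))$ if the two setup times are equal and $n\ge\mathrm{poly}(1/\eps)$.
\end{abstract}

\section{Introduction}
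Much of the work sent to the cloud consists of workflows, in which a task can only start once certain other tasks have finished.
The parallelism of a workflow varies over time, which makes machines rented on demand attractive.
Meeting the deadlines of workflows cheaply, with heterogeneous machines that take time to start, is therefore a central problem of automatic scaling~\cite{mao11}.

M\"acker, Malatyali, Meyer auf der Heide and Riechers~\cite{maecker16} analyzed this problem for jobs that consist of a single task.
They found that the competitiveness is governed by the slack that remains after a setup.
An offline scheduler has its machines ready when a job arrives and can use all of the job's slack, say $(1+\eps)s$.
An online scheduler that is caught unprepared waits for $s$ time units and keeps only $\eps s$.

For a workflow, the effect of this loss is much less clear.
Its slack is one budget shared by all tasks along a path, and the path may be far longer than $s$.
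A good schedule spends the budget in many small portions to keep bursts of parallel tasks apart.
A single setup at the beginning can thus raise the number of machines needed throughout the execution.
We show that the worst-case increase is about $\log^2 n/\eps$.

\subsection{Problem Description}
We use the model of~\cite{maecker16} and allow each job to be a workflow.

\paragraph{Machine Environment}
Machines come in types $\tau\in\{A,B\}$, with setup times $s_A\le s_B=s$ and prices $c_A=1\le c_B=c$, where $s>0$.
A machine $M$ of type $\tau$ that is opened at time $a_M\ge0$ and closed at time $b_M\ge a_M+s_\tau$ costs $c_\tau(b_M-a_M)$.
During $[a_M+s_\tau,b_M]$ it can process one task at a time.

\paragraph{Job Characteristics}
A job $j$ is a directed acyclic graph (DAG) of $n_j\le n$ tasks together with a time window $[r_j,d_j]$.
The number of jobs is not restricted.
A task $v$ has size $p_{v,\tau}>0$ on type $\tau$.
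It has to be processed without interruption, inside the window, and after all of its predecessors have finished.
Different tasks of a job may use different machines and types.
All data of $j$ are revealed at time $r_j$.

Let $p_v=\min_\tau p_{v,\tau}$.
With respect to these sizes, let $L_j$ be the length of a longest path of $j$, its \emph{critical path}, and let $W_j$ be the total size of its tasks.
Put $W=\sum_jW_j$.
The \emph{slack} of $j$ is $d_j-r_j-L_j$, and an instance has \emph{minimum slack} $\beta$ if every job has slack at least $\beta$.
For $n=1$ this is the notion used in~\cite{maecker16}.

\paragraph{Objective Function}
We want to finish every job by its deadline at the smallest total cost.
The optimal offline cost is denoted by $\OPT$.
Note that $\OPT\ge W$.

\paragraph{Quality Measure}
An online algorithm is $\alpha$-competitive on a class of instances if it always meets all deadlines and its expected cost on each instance of the class is at most $\alpha\cdot\OPT$.
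As in~\cite{maecker16}, running time is not restricted.

M\"acker et al.\ assume throughout that $\OPT=\Omega(c\cdot\max_jr_j)$, so that the optimum pays for about one expensive machine at all times.
One machine is what a single job needs in their setting, and we use the following analogue.
Let $m_j$ be the least number of identical machines on which $j$ alone, with sizes $p_v$ and without setups, can be processed in time $d_j-r_j$.
Define
\[
m(t)=\max\{m_j: t\in[r_j,d_j]\}\qquad\text{and}\qquad D=\int_0^\infty m(t)\,dt,
\]
where $\max\emptyset=0$.
The \emph{load assumption} is that $\OPT=\Omega(cD)$.
It holds, for example, in a system whose optimal average spending rate would pay for the machines of its most demanding job.
For $n=1$, the quantity $D$ is the length of the union of the time windows.
We say for each result whether it uses the assumption.

\subsection{Related Work}
For $n=1$, M\"acker et al.~\cite{maecker16} show that no finite competitiveness is possible if $\beta<s$.
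For $\beta=(1+\eps)s$, with sizes at least $1$ and $1/s\le\eps\le1$, they prove an upper bound of $O(c/\eps+1/\eps^3)$ and a lower bound of $\Omega(c/\eps)$.
Their algorithm computes tentative schedules that finish early and then postpones them to make room for setups.
We follow the same outline.
Azar et al.~\cite{azar13} trade cost against delay on identical machines with setup times.
Saha~\cite{saha13} considers machines rented in blocks of fixed length, and Sun, Yang and Zhang~\cite{sun23} study such rentals with an activation delay for unit jobs.
All of these papers deal with independent jobs.
Maack, Meyer auf der Heide and Pukrop~\cite{maack21} schedule a DAG on a server and a cloud, but offline and without setups.
We are not aware of earlier competitive bounds for workflows in the present model.

The question of how many machines a DAG needs to meet a deadline goes back to Hu~\cite{hu61}.
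Graham's list scheduling~\cite{graham66} answers it up to a constant factor if the slack is a constant fraction of the critical path.
Extra speed creates slack of this kind and is commonly assumed for online DAG jobs~\cite{bonifaci12}.
We have neither.
For independent preemptive jobs, Chen, Megow and Schewior~\cite{chen16} show that keeping only an $\eps$-fraction of each job's slack increases the number of machines by a factor of $O(1/\eps)$.
Our structural theorem is a counterpart for DAGs, where the answer turns out to be different.

We borrow several tools.
Random initial delays are a classical way to reduce congestion~\cite{lmr94}, and exponential potentials are standard in online load balancing~\cite{aspnes97}.
The random function in Lemma~\ref{le:core} is related to the unpredictable paths of Benjamini, Pemantle and Peres~\cite{bpp98}, and especially to those of H\"aggstr\"om and Mossel~\cite{hm98}, who add independent random drifts at all scales.
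We analyze it through conditional variances, as in Berman's local nondeterminism~\cite{berman73}.
What we add is a choice of amplitudes and an order of conditioning that together save almost a logarithmic factor.
The second moment count in Lemma~\ref{le:patterns} resembles the one C\'ordoba used for the Kakeya problem~\cite{cordoba77}.

\subsection{Our Results}
Throughout, $\log$ denotes the binary logarithm and
\[
\Lambda=\Lambda(n,\eps)=\frac1\eps\,\log^2\frac{4n}\eps\,\Bigl(\log\log\frac{4n}\eps\Bigr)^2 .
\]
Our first result concerns one DAG on identical machines and needs no load assumption.
If the DAG has $n$ tasks, critical path $L$, and a schedule of makespan $L+\Delta$ on $m$ machines, then it has a schedule of makespan at most $L+\eps\Delta$ on $O(m\Lambda)$ machines (Theorem~\ref{th:compress}).
For $\eps\le1/2$ and $n\ge\mathrm{poly}(1/\eps)$, some DAGs require $\Omega(m\log^2n/(\eps\log\log n))$ machines (Theorem~\ref{th:compresslower}).

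Our second result concerns the online problem with $\beta=(1+\eps)s$ and $0<\eps\le1$.
Under the load assumption, there is a deterministic $O(c/\eps+\Lambda)$-competitive algorithm (Theorem~\ref{th:main}).
If $s_A=s_B$ and $n\ge\mathrm{poly}(1/\eps)$, this is optimal up to a factor of $O((\log\log n)^3)$, even among randomized algorithms (Theorem~\ref{th:lower}).
The lower bound also shows that no fixed multiple of the setup time is enough slack for constant competitiveness, even with one machine type.

For one machine type and time windows that overlap only a bounded number of times, we obtain competitiveness $O(\Lambda)$ without the load assumption (Proposition~\ref{pr:overlap}).
We do not know whether the assumption can be removed in general.

\section{Preliminaries}
We start with the lower bounds, which show what an algorithm has to overcome.
By a \emph{schedule on $m$ machines} we mean a non-preemptive schedule of one DAG on $m$ identical machines that are available from time $0$ without setup.

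In our hard DAG, a schedule essentially chooses a non-decreasing function that assigns delays to parallel chains.
The DAG tests this function against a list of \emph{patterns}, and each point of agreement adds one burst of tasks to a collision.
We first show that a short list catches every function.

Let $S$ be an integer larger than a suitable absolute constant, and let $\kappa$ be an integer power of two with $2^{-S/2}\le\kappa\le2^{S/2}$.
Put
\begin{gather*}
T=2^S,\qquad K=2\lceil S/\log S\rceil,\qquad H=KT,\qquad G=\kappa H,\\
\rho=\frac{KS}{1200\kappa}=\Omega\Bigl(\frac{S^2}{\kappa\log S}\Bigr).
\end{gather*}

\begin{lemma}\label{le:patterns}
There is a family of $2^{O(S)}$ patterns $f\colon\{0,\dots,H-1\}\to\{0,\dots,G\}$ such that every non-decreasing function $h\colon\{0,\dots,H-1\}\to\{0,\dots,G\}$ agrees with some pattern in at least $\rho$ points.
\end{lemma}

\begin{proof}
Split the domain into $K$ consecutive pieces of length $T$.
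On each piece independently, with local coordinate $x\in\{0,\dots,T-1\}$, let $f(x)=\lfloor ax+b\rfloor$.
Here $a$ is uniform in $[0,9\kappa]$ and $b$ is independent and uniform in $[-9\kappa T,G+1]$, an interval of length $Q\le11G$.
We show that any fixed $h$ agrees with $f$ in at least $\rho$ points with probability at least $\pi=2^{-O(S)}$.

At least $K/2$ pieces are \emph{flat}, meaning that $h$ rises by at most $2\kappa T$ on them.
Let $X$ be the number of agreements on a flat piece.
Then $\E X=T/Q\ge1/(11\kappa K)$.

Fix an integer $d$ with $\sqrt T\le d\le T/2$.
The piece has at least $T/2$ increments $y=h(x+d)-h(x)$, and they sum to at most $2\kappa Td$.
So at least $T/4$ of them satisfy $y\le8\kappa d$.
For such an increment, both $x$ and $x+d$ are agreements if $ad\in[y,y+\frac12)$ and $ax+b\in[h(x),h(x)+\frac12)$.
Since $\kappa d\ge1$, the required values of $a$ lie in $[0,9\kappa]$, and the event has probability $1/(36\kappa dQ)$.
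With $\xi=S/(600\kappa)=2\rho/K$ we obtain
\[
\E X^2\ \ge\ \frac{T}{72\kappa Q}\sum_{\sqrt T\le d\le T/2}\frac1d\ \ge\ \frac{S}{288\kappa}\,\E X\ \ge\ 2\xi\,\E X .
\]
On the other hand, $X^2\le\xi X+\rho^2\mathbf 1[X\ge\xi]+T^2\mathbf 1[X\ge\rho]$.
Therefore
\[
\rho^2\Pr[X\ge\xi]+T^2\Pr[X\ge\rho]\ \ge\ \xi\,\E X\ \ge\ \frac{2\xi^2}{SK}.
\]
If some flat piece has $\Pr[X\ge\rho]\ge\xi^2/(SKT^2)$, the claim follows, because this is at least $2^{-O(S)}$.
Otherwise every flat piece has $\Pr[X\ge\xi]\ge4/(SK^3)$.
Then $K/2$ flat pieces contribute at least $\xi$ agreements each with probability at least $(4/(SK^3))^{K/2}=2^{-O(S)}$, and the claim follows again.

Now draw $\lceil(H+G)/\pi\rceil=2^{O(S)}$ patterns independently.
A fixed $h$ escapes all of them with probability at most $e^{-(H+G)}$, and there are at most $2^{H+G}$ functions $h$.
So some outcome catches every $h$.
Replacing pattern values outside $\{0,\dots,G\}$ by $0$ destroys no agreement.
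\end{proof}

\begin{lemma}\label{le:gadget}
Let $R=G+H$ and $w=R+1$.
There is a DAG of $2^{O(S)}$ unit tasks, with critical path $L_0\ge2R$ and at least $wL_0$ tasks, such that
\begin{enumerate}
\item it has a schedule of makespan $L_0+R$ on $2w$ machines, and
\item every schedule of makespan at most $L_0+G$ processes at least $\rho w$ tasks at some common time.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_N$ be the patterns of Lemma~\ref{le:patterns}.
The DAG consists of \emph{cells} $(\ell,u)$ with depth $\ell\in\{0,\dots,L_0-1\}$ and row $u\in\{0,\dots,R\}$.
Every task of $(\ell,u)$ precedes every task of $(\ell+1,u)$ and of $(\ell+1,u+1)$, if these cells exist.
The depths are divided into $wG+1$ consecutive \emph{blocks} of $(N+1)R$ depths each, which defines $L_0$.
In a block with first depth $\ell_0$, the cells
\[
\bigl(\ell_0+iR-f_i(x),\ x+f_i(x)\bigr),\qquad 1\le i\le N,\quad 0\le x<H,
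\]
are \emph{heavy}.
They lie in the block and avoid its last depth.
A heavy cell contains $w$ mutually independent tasks, and every other cell contains one task.

\emph{Property 1.}
Start the tasks of $(\ell,u)$ at time $\ell+u$.
The heavy cells get the pairwise distinct times $\ell_0+iR+x$.
At any time at most one cell per row is processed, and at most one of these cells is heavy.

\emph{Property 2.}
Round all starting times down.
This preserves the precedence constraints and the bound on the makespan.
Moreover, unit tasks with the same rounded starting time were processed at a common time.
So we may assume that starting times are integers.

Let $\ell+g(\ell,u)$ be the earliest starting time in cell $(\ell,u)$.
Each row is a chain of $L_0$ cells, so $0\le g(\ell,u)\le G$.
The precedence constraints give $g(\ell+1,u+1)\ge g(\ell,u)$ and $g(\ell+1,u)\ge g(\ell,u)$.
If the latter holds with equality, all tasks of $(\ell,u)$ start at time $\ell+g(\ell,u)$.
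There are at most $wG$ strict increases along the rows, so some block contains none.
In this block $g(\ell,u)=g(u)$ depends only on the row, and $g(u)$ is non-decreasing.

The quantity $u-g(u)$ is at most $0$ for $u=0$, is at least $H$ for $u=R$, and grows by at most one per step.
For $0\le x<H$, let $u(x)$ be the first row with $u-g(u)\ge x$, and put $h(x)=g(u(x))$.
Then $u(x)=x+h(x)$, and $h$ is non-decreasing.
Choose a pattern $f_i$ that agrees with $h$ in at least $\rho$ points.
For each such point $x$, the corresponding heavy cell lies in row $u(x)$ and starts at time $\ell_0+iR-f_i(x)+h(x)=\ell_0+iR$.
Hence at least $\rho w$ tasks start together.
\end{proof}

\begin{theorem}\label{th:compresslower}
There is a constant $C$ with the following property.
For $0<\eps\le1/2$ and $n\ge\eps^{-C}$, there are $m$, $\Delta$ and a DAG with at most $n$ unit tasks and critical path $L$ such that makespan $L+\Delta$ is possible on $m$ machines, while makespan $L+\eps\Delta$ requires $\Omega(m\log^2n/(\eps\log\log n))$ machines.
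\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:gadget} with $\kappa\in[2\eps,4\eps)$ and $S=\Theta(\log n)$, and take $m=2w$ and $\Delta=R$.
We have $\eps R\le G$ because $G/R=\kappa/(1+\kappa)\ge\eps$.
\end{proof}

One collision raises the peak number of machines but hardly affects the rental cost.
For the online problem we therefore put many copies of the DAG in series, each about as long as a setup.

\begin{theorem}\label{th:lower}
There is a constant $C$ with the following property.
Let $\beta=(1+\eps)s$ for any $\eps>0$, and let $n\ge(\eps+1/\eps)^C$.
Then every randomized online algorithm has competitiveness
\[
\Omega\Bigl(\frac{\log^2n}{\eps(1+\eps)\log\log n}\Bigr),
\]
even on instances with one job, one usable machine type, and $\OPT\ge cD/6$.
If $\eps\le1$ and $s_A=s_B$, its competitiveness on instances with $\OPT\ge cD/6$ is also $\Omega(c/\eps)$.
\end{theorem}

\begin{proof}
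Let the algorithm be $\alpha$-competitive.
For the first bound, all sizes on type $A$ exceed the deadline, so only type $B$ can be used.

Consider first a single task of size $(1+\eps)s$ that is released at time $s$ with slack $\beta$.
Here $\OPT=c(2+\eps)s\ge cD/2$.
A machine of type $B$ costs at least $cs$.
So if nothing is released before time $s$, the algorithm opens at most $\alpha(2+\eps)$ such machines before time $s$ in expectation.

Take the DAG of Lemma~\ref{le:gadget} with $\kappa\in[2\eps,4\eps)$, and let $k=\lfloor(1+\eps)L_0/R\rfloor\ge2$.
Choose the time unit such that $s=kR/(1+\eps)$.
Then $L_0/2\le s\le L_0$.
The job begins with $w$ independent \emph{initial tasks} of size $s$, followed by $k$ copies of the DAG.
Each of these $k+1$ parts entirely precedes the next.
The job is released at time $s$ and has deadline $d=2s+k(L_0+R)\le3kL_0$, so its slack is $kR=\beta$.
It has $2^{O(S)}$ tasks, which allows us to take $S=\Theta(\log n)$.

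Opening $2w$ machines at time $0$ shows that $\OPT\le6cwkL_0$.
Likewise $D\le6wkL_0$, and the total size gives $\OPT\ge cwkL_0\ge cD/6$.

We show that $\alpha=\Omega(\rho/(1+\eps))$.
Since $w\ge H\ge\rho$, we may assume $\alpha(2+\eps)\le w/2$.
With probability at least $1/2$, the algorithm then opens fewer than $w$ machines of type $B$ before time $s$.
Suppose this happens.
Initial tasks that start before time $2s$ need distinct machines opened before time $s$, so one initial task finishes at time $3s$ or later.
The copies are thus processed within a total time of $d-3s=kL_0+\eps s$, and each takes time at least $L_0$.
The number of copies that take more than $L_0+G$ is at most
\[
\frac{\eps s}{G}=k\,\frac{\eps(1+1/\kappa)}{1+\eps}\le k\,\frac{\eps+1/2}{1+\eps}.
\]
Hence at least $k/(2(1+\eps))$ copies contain a time $t$ at which $\rho w$ machines are busy.
These machines are open throughout $[t-s,t]$.
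For copies whose indices have the same parity, such intervals do not overlap, because $s\le L_0$.
The cost is therefore at least $c\rho ws\cdot k/(4(1+\eps))=\Omega(\rho/(1+\eps))\cdot\OPT$.

The second bound uses a variant of the instance in~\cite{maecker16}.
At time $s$, release $N'$ single tasks with size $\eps s$ on type $B$, size $3\eps s$ on type $A$, and deadline $(2+2\eps)s$.
Using type $A$, we have $\OPT=\Theta(N'\eps s)$ for large $N'$, and this eventually exceeds $cD$.
By the single-task instance above, the expected number of machines opened before time $s$ is bounded independently of $N'$, and each of them processes at most $3/\eps$ tasks.
A machine opened later processes no task if it has type $A$, and at most two if it has type $B$.
So the expected cost is $\Omega(N'cs)$ for large $N'$.
\end{proof}

\subsection{Simple Heuristics}
Suppose we are given a schedule of makespan $L+\Delta$ on $m$ machines and want makespan $L+\eps\Delta$.
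List scheduling~\cite{graham66} achieves this on $\lceil m(1+L/\Delta)/\eps\rceil$ machines, which is a poor bound when $L\gg\Delta$.

Another natural rule scales the given schedule.
Call the difference between a task's starting time and its earliest possible starting time its \emph{delay}, and multiply all delays by $\eps$.
This rule can lose a polynomial factor.

\begin{proposition}
Halving all delays can increase the number of machines by a factor of $\Omega(\sqrt n)$.
\end{proposition}

\begin{proof}
For even $R$, use cells and precedence constraints as in Lemma~\ref{le:gadget}, with depths and rows in $\{0,\dots,R\}$.
Let the heavy cells be $(R-x,2x)$ for $0\le x<R/2$, each with $w=R+1$ tasks.
There are $O(R^2)$ tasks, and starting $(\ell,u)$ at time $\ell+u$ needs at most $2w$ machines.
After halving the delays, all $R/2$ heavy cells start at time $R$.
\end{proof}

\section{An $O(c/\eps+\Lambda)$-competitive Algorithm under the Load Assumption}
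We keep the idea of shrinking delays but replace the linear rule by a random one: a task with delay $u$ is moved earlier by $Z(u)$.
We first construct $Z$.
We then use it to compress tentative schedules of single jobs, and finally combine the jobs online.

The function $Z$ has to be close to the identity, and it must rarely agree with any fixed pattern.
To this end we perturb its slope at every scale.
With equal amplitudes at all scales, the argument below would lead to a bound of order $\log^3n$.
We choose the amplitudes so that any $k$ consecutive scales include one whose amplitude is at least proportional to $k$.

\begin{lemma}\label{le:core}
There is a constant $C_0\ge1$ with the following property.
Let $U\ge16$ be an integer, let $0<\eta\le1$, and let $\lambda=C_0\eta^{-1}\log U(\log\log U)^2$.
There is a random function $Z\colon\{0,\dots,U\}\to\mathbb Z$ such that
\begin{enumerate}
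\item $Z(u+1)-Z(u)\in\{0,1\}$ and $u-2\eta U-1\le Z(u)\le u$ always hold, and
\item for every finite $Y\subset\mathbb Z$ with labels $u(y)\in\{0,\dots,U\}$ and weights $\omega(y)\in[0,1]$, the variable $X=\sum_{y\in Y}\omega(y)\mathbf 1[Z(u(y))=y]$ satisfies
\[
\E\,e^{X/\lambda}\le1+\frac{4}{\lambda\eta U}\sum_{y\in Y}\omega(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\lfloor\log U\rfloor$.
For each \emph{level} $i\in\{0,\dots,S\}$, let $g_i$ be the largest power of two that divides $i+1$.
Then $\Gamma=\sum_ig_i\le(S+1)(1+\log(S+1))$, and among any $k$ consecutive levels there is one with $g_i\ge k/2$.
Put $\gamma_i=\eta g_i/(2\Gamma)$, $a_i=2^{i-2}$ and $\phi(x)=\max\{0,1-|x|\}$.
Take independent random variables $\theta_{i,\nu}$, uniform in $[0,1]$, and $b$, uniform in $[0,\eta U]$.
Define
\[
f_i(u)=a_i\sum_{\nu\in\mathbb Z}\theta_{i,\nu}\,\phi(u/a_i-\nu),\qquad
z(u)=\Bigl(1-\frac\eta2\Bigr)u-b-\sum_{i=0}^S\gamma_if_i(u),
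\]
and $Z(u)=\lfloor z(u)\rfloor$.
The function $f_i$ is piecewise linear, with values in $[0,a_i]$ and slopes in $[-1,1]$.
Since $\sum_i\gamma_i=\eta/2$, the slopes of $z$ lie in $[1-\eta,1]$, and $u-2\eta U\le z(u)\le u$ on $[0,U]$.
This proves Property~1.

Call $y$ a \emph{hit} if $Z(u(y))=y$.
We show that, for some $\lambda_0=O(S\log^2S/\eta)$, every $y_0\in Y$ and every $k\ge0$,
\begin{equation}\label{eq:moments}
\sum_{\substack{y_1,\dots,y_k\in Y\\ y_0<y_1<\dots<y_k}}\Pr[y_0,\dots,y_k\text{ are hits}]\le\frac{\lambda_0^k}{\eta U}.
\end{equation}
Fix a tuple with positive probability and write $u_t=u(y_t)$.
By Property~1, we have $u_t-u_{t-1}\ge y_t-y_{t-1}$ for $1\le t\le k$.
Put $e_t=\lfloor\log(y_t-y_{t-1})\rfloor\in\{0,\dots,S\}$.

\emph{Ordering the points.}
Form a binary tree on $\{1,\dots,k\}$ as follows.
Its root is the leftmost index that maximizes $e_t$, and the indices to the left and to the right of the root form the two subtrees recursively.
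Let $\bar e_t$ be the value of $e$ at the parent of $t$, with $\bar e_t=S$ for the root.
Order the indices so that $0$ comes first and every node comes before its descendants.
The word \emph{earlier} refers to this order.

The subtree of $t$ is an interval $\{l+1,\dots,r-1\}$, and all earlier indices lie outside it.
If $l\ge1$, then $l$ is a proper ancestor of $t$, so $u_l-u_{l-1}\ge2^{\bar e_t}$.
If $r\le k$, then $u_r-u_{r-1}\ge2^{\bar e_t}$ for the same reason.
Consequently $u_t-u_l\ge2^{e_t}$, and every earlier point other than $u_l$ has distance at least $2^{\bar e_t}$ from $u_t$.

\emph{Changing $z$ at one point.}
Choose a level $i\in[e_t,\bar e_t]$ with $g_i\ge(\bar e_t-e_t+1)/2$, and write $a=a_i$.
The value $f_i(u)$ depends only on the coefficients with $\nu$ in the set $N(u)=\{\nu:|u/a-\nu|<1\}$.
This set has at most two elements, and points at distance at least $2a$ have disjoint sets.
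We define a vector $\xi^t$ of changes to the coefficients of level $i$, with all other entries zero.
\begin{itemize}
\item If $u_t-u_l\ge2a$, let $\xi^t_\nu=1$ for $\nu\in N(u_t)$.
Adding $\xi^t$ to $\theta$ increases $f_i(u_t)$ by $a$ and does not change $f_i(u_l)$.
\item Otherwise let $\xi^t_\nu=\nu-u_l/a$ for $\nu\in N(u_l)\cup N(u_t)$.
Linear interpolation reproduces linear functions.
So adding $\xi^t$ increases $f_i(u_t)$ by $u_t-u_l$ and does not change $f_i(u_l)$.
\end{itemize}
The other earlier points have distance at least $4a$ from $u_t$, so they are unaffected in both cases.
Thus $\xi^t$ has at most four nonzero entries and Euclidean norm at most $6$.
Adding it leaves $z$ unchanged at all earlier points, and it changes $z(u_t)$ by at least
\[
\gamma_i2^{e_t-2}\ \ge\ 6\sigma_t,\qquad\text{where}\quad\sigma_t=\frac{\eta\,2^{e_t}(\bar e_t-e_t+1)}{96\,\Gamma}.
\]

\emph{The probability of one tuple.}
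The differences $V_t=z(u_t)-z(u_0)$ do not depend on $b$.
If all points are hits, then $|V_t-(y_t-y_0)|<1$ for all $t$.
To bound the probability of this event, let $I$ be the union of the supports of the vectors $\xi^t$, and fix all coefficients outside $I$.
The standard normal density exceeds $1/5$ on $[0,1]$, and $|I|\le4k$.
At the expense of a factor $5^{4k}$, we may therefore replace the coefficients in $I$ by independent standard normal variables.

Each $V_t$ is an affine function of these variables.
Given the earlier differences, it is normally distributed, and its standard deviation is the distance of its gradient from the span of the earlier gradients.
The vector $\xi^t$ is orthogonal to that span, so this distance is at least $6\sigma_t/\|\xi^t\|\ge\sigma_t$.
The conditional probability that $V_t$ falls in a given interval of length two is hence at most $1/\sigma_t$.
Returning to the original distribution, for every fixed $\theta$ the point $y_0$ is a hit with probability at most $1/(\eta U)$ over the choice of $b$.
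Altogether, with $C_1=96\cdot5^4$,
\[
\Pr[y_0,\dots,y_k\text{ are hits}]\le\frac1{\eta U}\prod_{t=1}^k\frac{C_1\Gamma}{\eta\,2^{e_t}(\bar e_t-e_t+1)}.
\]

\emph{Summing over tuples.}
For fixed $y_0$, at most $\prod_t2^{e_t}$ tuples share a vector $(e_1,\dots,e_k)$.
This vector is determined by the shape of the tree, for which there are at most $4^k$ choices, together with the differences $\bar e_t-e_t\in\{0,\dots,S\}$.
Hence \eqref{eq:moments} holds with
\[
\lambda_0=\frac{4C_1\Gamma}{\eta}\sum_{i=0}^S\frac1{i+1}=O\Bigl(\frac{S\log^2S}{\eta}\Bigr).
\]

Choose $C_0$ such that $\lambda\ge4\lambda_0$.
Since $\lambda\ge1$, we have
\[
e^{X/\lambda}\le\prod_{y\in Y}\Bigl(1+\frac{2\omega(y)}{\lambda}\mathbf 1[y\text{ is a hit}]\Bigr).
\]
Expand the product, and in each term bound all weights by one except that of the smallest $y$.
Then \eqref{eq:moments} gives
\[
\E\,e^{X/\lambda}\le1+\sum_{y_0\in Y}\frac{2\omega(y_0)}{\lambda\eta U}\sum_{k\ge0}\Bigl(\frac{2\lambda_0}{\lambda}\Bigr)^k,
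\]
and Property~2 follows.
\end{proof}

\subsection{Compressing Tentative Schedules}
From now on let $0<\eps\le1$, and let $\lambda_U$ be the value of $\lambda$ in Lemma~\ref{le:core} for $\eta=\eps/16$.
For a given $\delta>0$, \emph{slot} $x$ is the interval $[x\delta,(x+1)\delta)$.
A \emph{placement} of a DAG assigns $\lceil p_v/\delta\rceil$ consecutive slots to each task $v$, all later than the slots of its predecessors.
The \emph{weight} of $v$ is $\omega_v=\min\{1,p_v/\delta\}$.
The \emph{load} of a slot is the total weight of the tasks that occupy it.

Tasks that share a slot do not depend on each other.
We can pack those of size less than $\delta$ by \textsc{FirstFit} into \emph{bundles} of total size at most $\delta$, all but one of which are more than half full.
Call the bundles and the remaining tasks \emph{items}.
A slot with load $X$ is then occupied by at most $2X+1$ items.

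\begin{lemma}\label{le:placement}
Consider a DAG with at most $n$ tasks and critical path $L$.
Let a schedule for it on identical machines be given, called the tentative schedule, with starting times $t_v\ge0$ and makespan at most $F$.
Let $\Delta>0$, let $U\ge16n/\eps$ be an integer, and let $\delta=\Delta/U$.
There is a random placement with the following properties.
\begin{enumerate}
\item All occupied slots lie in $[0,\ \max\{L,F-\Delta\}+\eps\Delta/4]$.
\item The first slot of each task $v$ begins within distance $2\Delta$ of $t_v$.
\item For a machine $M$ of the tentative schedule, let $X_{M,x}$ be the load that its tasks put on slot $x$.
Let $W_{M,x}$ be the time for which $M$ is busy during $[x\delta-3\Delta,x\delta+3\Delta]$ in the tentative schedule.
Then
\[
\E\,e^{X_{M,x}/\lambda_U}\le1+\frac{128\,W_{M,x}}{\lambda_U\,\eps\Delta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Scale time so that $\delta=1$ and $\Delta=U$.
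Number the tasks from $0$ in the order of their starting times.
Let $p'_v=\lceil p_v\rceil$, and let $t'_v$ be $\lfloor t_v\rfloor$ plus the number of $v$.
If $t_v\ge t_w+p_w$, then $v$ has a larger number than $w$ and $\lfloor t_v\rfloor\ge\lfloor t_w\rfloor+p'_w-1$, so $t'_v\ge t'_w+p'_w$.
Thus $t'$ is a feasible schedule for the sizes $p'$ on the same machines, and its makespan is at most $F+n$.

Let $\ell_v\le t'_v$ be the earliest starting time of $v$ that the precedence constraints allow under the sizes $p'$.
Then $\ell_v+p'_v\le L+n$.
Draw $Z$ from Lemma~\ref{le:core} with $\eta=\eps/16$, put $u_v=\min\{t'_v-\ell_v,U\}$, and let the first slot of $v$ be
\[
x_v=t'_v-Z(u_v).
\]

We check the precedence constraints.
For integers $t\ge\ell$, define $\Psi(t,\ell)=t-Z(\min\{t-\ell,U\})$.
The increments of $Z$ lie in $\{0,1\}$, so $\Psi$ is non-decreasing in both arguments.
Also $\Psi(t+p,\ell+p)=\Psi(t,\ell)+p$.
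If $w$ precedes $v$, then $t'_v\ge t'_w+p'_w$ and $\ell_v\ge\ell_w+p'_w$.
It follows that $x_v=\Psi(t'_v,\ell_v)\ge x_w+p'_w$.

\emph{Properties 1 and 2.}
We have $t'_v-u_v=\max\{\ell_v,t'_v-U\}$ and $0\le u_v-Z(u_v)\le\eps U/8+1$.
Hence $x_v\ge0$ and
\[
x_v+p'_v\le\max\{L,F-U\}+n+1+\eps U/8\le\max\{L,F-U\}+\eps U/4 .
\]
Property~2 follows from $|Z|\le U$ and $|t'_v-t_v|\le n$.

\emph{Property 3.}
A task $v$ occupies slot $x$ exactly if the schedule $t'$ processes it in slot $x+Z(u_v)$.
Let $Y$ be the set of integers $y\in[-U,U]$ such that $M$ is busy in slot $x+y$ of the schedule $t'$.
If $v$ is the task processed there, put $u(y)=u_v$ and $\omega(y)=\omega_v$.
Then $X_{M,x}$ is the variable $X$ of Lemma~\ref{le:core}, and it remains to show $\sum_y\omega(y)\le2W_{M,x}$.

A task that the tentative schedule processes entirely within $[x-3U,x+3U]$ contributes at most $\omega_vp'_v\le2p_v$ to the sum.
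Any other task contributes at most $2U+1$.
If such a task contributes at all, its processing interval comes within distance $U+n$ of $x$, so it adds at least $2U-n\ge U+1$ to $W_{M,x}$.
\end{proof}

\begin{lemma}\label{le:outcome}
If $U=\lceil16n/\eps\rceil$ in Lemma~\ref{le:placement}, there is an outcome in which, for every $M$, the tasks of $M$ can be processed within their slots on $O(\Lambda)$ machines.
\end{lemma}

\begin{proof}
Since $W_{M,x}\le6\Delta$ and $\lambda_U\ge1/\eps$, we have $\E\,e^{X_{M,x}/\lambda_U}=O(1)$.
For each $M$ with at least one task, the maximum of $X_{M,x}$ is attained at the first slot of one of its tasks.
By Property~2, these pairs $(M,x)$ belong to a fixed set of at most $n(4U+1)$ pairs.
Markov's inequality and a union bound give an outcome in which all loads $X_{M,x}$ are $O(\lambda_U\log(nU))=O(\Lambda)$.
The items formed from the tasks of $M$ are then intervals that overlap at most $O(\Lambda)$ times.
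Assigning them greedily from left to right uses $O(\Lambda)$ machines.
\end{proof}

Taking $F=L+\Delta$ yields our structural result.

\begin{theorem}\label{th:compress}
Let $0<\eps\le1$.
If a DAG with $n$ tasks and critical path $L$ has a schedule of makespan $L+\Delta$ on $m$ machines, then it has a schedule of makespan at most $L+\eps\Delta$ on $O(m\Lambda(n,\eps))$ machines.
\end{theorem}

In the online problem we compress a job $j$ with $\Delta=2s$ and $F=d_j-r_j$.
If its slack is at least $(1+\eps)s$, the length of the placement is at most
\begin{equation}\label{eq:early}
\max\{L_j,\ d_j-r_j-2s\}+\eps s/2\ \le\ d_j-r_j-s-\eps s/2 ,
\end{equation}
which leaves room for a setup.
This already suffices when few jobs are present at a time.

\begin{proposition}\label{pr:overlap}
Let there be one machine type, and let $\beta=(1+\eps)s$ with $0<\eps\le1$.
There is a deterministic online algorithm that is $O(q\Lambda)$-competitive on instances in which every time lies in at most $q$ windows.
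No load assumption is needed.
\end{proposition}

\begin{proof}
When $j$ arrives, compute an optimal offline solution for $j$ alone, of cost $\OPT_j$.
Use it as the tentative schedule, with time measured from $r_j$.
Take the placement of Lemma~\ref{le:outcome} and begin it at time $r_j+s$.
By \eqref{eq:early} it meets the deadline.
Open each machine $s$ time units before its first task, which is not before $r_j$, and close it after its last task.
Each tentative machine $M$ is replaced by $O(\Lambda)$ machines.
By Property~2 of Lemma~\ref{le:placement}, each of them is open for time $b_M-a_M+O(s)=O(b_M-a_M)$.
So the cost for $j$ is $O(\Lambda)\OPT_j$.

In an optimal solution for the whole instance, the machines that process tasks of $j$, restricted to $[r_j-s,d_j]$, form a solution for $j$ alone.
Every time lies in at most $2q$ of these intervals, since windows have length at least $s$.
Hence $\sum_j\OPT_j\le2q\,\OPT$.
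\end{proof}

\subsection{The \ALGO{} Algorithm}
When many jobs are present, they have to share machines.
We group them into classes and treat each class separately.
Job $j$ belongs to \emph{class} $(\mu,U)$ if $\mu$ is the smallest power of two with $\mu\ge m_j$, and $U$ is the smallest number of the form $2^{2^i}$ with $U\ge16n_j/\eps$.

A class uses slots of length $\delta=2s/U$.
Each \emph{period} $P=[ks,(k+1)s)$, $k\in\mathbb N_0$, thus consists of $U/2$ slots.
Let $X_x$ be the load that the jobs of the class placed so far put on slot $x$, and define
\[
\Phi_P=\lambda_U\mu\,\ln\Bigl(\frac2U\sum_{x\in P}e^{X_x/(\lambda_U\mu)}\Bigr),\qquad\Phi=\sum_P\Phi_P .
\]
These potentials are non-negative and initially zero.

A \emph{pair} consists of one machine of each type, opened and closed together.
It processes one task at a time, always on the type on which the task is faster.
It therefore acts as one machine with sizes $p_v$, setup time $s$ and price at most $2c$.
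The algorithm is given in Figure~\ref{fig:alg}.
It needs to know $\eps$, but not $n$.

\begin{figure}[ht]
\rule{\textwidth}{0.4pt}
\ALGO$(\eps)$, run separately for each class $(\mu,U)$:
\begin{enumerate}
\item When a job $j$ arrives, fix a placement of $j$ within $[r_j+s,d_j]$ that minimizes the new value of $\Phi$.
\item For the slot that begins at time $t$ in period $P$, do the following at time $t-s$, after the arrivals at that time have been handled.
\begin{enumerate}
\item[2.1] Form the items that start in this slot.
\item[2.2] For each such task of size more than $s$, open a pair of its own and close it when the task is finished.
\item[2.3] Assign each other such item to a pair in the \emph{pool} of $P$ that is free from time $t$ on.
If there is none, open a new pair and add it to the pool.
\end{enumerate}
\item Close the pool of $P$ exactly $s$ time units after the end of $P$.
\end{enumerate}
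\rule{\textwidth}{0.4pt}
\caption{The \ALGO{} algorithm.}
\label{fig:alg}
\end{figure}

Step~1 chooses among finitely many placements.
The random placement of Lemma~\ref{le:placement} is only used to show that a good choice exists.

\begin{lemma}\label{le:potential}
Step~1 always finds a placement, and it increases $\Phi$ by $O(W_j/(\eps s))$.
\end{lemma}

\begin{proof}
Since $\mu\ge m_j$, the job has a tentative schedule of makespan at most $d_j-r_j$ on $\mu$ machines, some of which may be unused.
Apply Lemma~\ref{le:placement} with $\Delta=2s$ and with $n_j$ in place of $n$.
Shift the tentative schedule and the random placement so that their time $0$ becomes the first slot boundary at or after $r_j+s$.
By \eqref{eq:early} and $\delta\le\eps s/8$, the placement always lies within $[r_j+s,d_j]$.

Write $\lambda=\lambda_U$ and fix a period $P$.
Let $\pi$ be the probability distribution on its slots with $\pi_x$ proportional to $e^{X_x/(\lambda\mu)}$ before $j$ is placed.
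Using $\ln y\le y-1$ and the convexity of the exponential function, the increase of $\Phi_P$ is
\[
\lambda\mu\ln\sum_{x\in P}\pi_x\exp\Bigl(\frac1\mu\sum_M\frac{X_{M,x}}{\lambda}\Bigr)
\ \le\ \lambda\sum_{x\in P}\pi_x\sum_M\bigl(e^{X_{M,x}/\lambda}-1\bigr).
\]
By Lemma~\ref{le:placement}, its expectation is at most $\frac{64}{\eps s}\max_{x\in P}\sum_MW_{M,x}$.
This maximum is at most the work that the shifted tentative schedule performs within distance $6s$ of $P$.
Every time is within distance $6s$ of only $O(1)$ periods.
So the expected increase of $\Phi$ is $O(W_j/(\eps s))$, and the minimizing placement does at least as well.
\end{proof}

\begin{lemma}\label{le:class}
Let $W'$ be the total size of the jobs of class $(\mu,U)$, and let $T_\mu$ be the measure of $\{t:m(t)>\mu/2\}$.
\ALGO{} schedules these jobs feasibly at cost
\[
O\bigl(cW'/\eps+c\,\mu T_\mu\,\lambda_U\log U\bigr).
\]
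\end{lemma}

\begin{proof}
A task whose first slot begins at time $t$ belongs to a job released by time $t-s$.
So Step~2 knows all items that start at time $t$, and the pairs it opens are ready in time.
An item in the pool of $P$ starts in $P$ and occupies at most $U/2$ slots, so it ends before the pool is closed.
Every task is thus processed within its slots, and the schedule is feasible.

The pairs of Step~2.2 cost at most $4cW'$ in total.
By the definition of $\Phi_P$, the final load of every slot of $P$ is at most $\Phi_P+\lambda_U\mu\ln U$.
A pair is added to a pool only if all its pairs are occupied in the current slot.
Hence the pool of $P$ contains at most $2(\Phi_P+\lambda_U\mu\ln U)+1$ pairs, and each of them is open for time at most $3s$.

A pool is empty unless its period meets a window of the class.
The union of these windows has measure at most $T_\mu$, and each of its components has length at least $s$.
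So it meets at most $3T_\mu/s$ periods.
Finally, $\sum_P\Phi_P=O(W'/(\eps s))$ by Lemma~\ref{le:potential}.
Summing the costs of the pools gives the bound.
\end{proof}

\begin{theorem}\label{th:main}
For $\beta=(1+\eps)s$ with $0<\eps\le1$, \ALGO{} meets all deadlines at cost $O(cW/\eps+\Lambda(n,\eps)\,cD)$ on every instance.
Under the load assumption $\OPT=\Omega(cD)$, it is $O(c/\eps+\Lambda(n,\eps))$-competitive.
\end{theorem}

\begin{proof}
Sum the bound of Lemma~\ref{le:class} over all classes.
The powers of two $\mu$ with $1\le\mu<2m(t)$ sum to at most $4m(t)$, so $\sum_\mu\mu T_\mu\le4D$.
Each value $U$ that occurs is at most $(16n/\eps)^2$, and $\log U$ doubles from one possible value to the next.
Hence $\sum_U\lambda_U\log U=O(\Lambda)$.
The second claim follows from $W\le\OPT$.
\end{proof}

\section{Conclusion}
We determined, up to a factor of $O((\log\log n)^3)$, how many additional machines a DAG may need when it loses half of its slack.
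Under the load assumption, the same nearly log-squared factor governs the competitiveness of scheduling workflows on machines with setup times, for any fixed $c$ and $\eps$.

Three questions remain.
The first is the exact power of $\log\log n$.
The second is the competitiveness without the load assumption when many windows overlap.
An algorithm would then also have to align the bursts of different jobs so that they share setups, which ours does not attempt.
The third is what can be achieved in polynomial time.
The random placement of Lemma~\ref{le:placement} is easy to draw, but it needs a tentative schedule on few machines as its input.

\end{document}
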